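# Bernstein-Type Randomization Inference under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-asymptotic, variance-adaptive confidence intervals for the sample average treatment effect are known for several standard experimental designs. We determine how far they extend, assuming bounded outcomes, no interference and a known design. Let $K$ be the best constant that can serve in both terms of a Bernstein-type interval at all confidence levels. Let $\kappa$ be the smallest number such that every set of $t$ units misses a given arm with probability at most $6e^{-t/\kappa}$. We prove that
$$\kappa/2\le K\le C\kappa\log(2+\kappa)$$
for every design, where $C$ is universal. The upper bound needs no other condition on the dependence between assignments, and it covers designs under which the Horvitz-Thompson estimator is inconsistent. Both orders are attained: the lower one by Bernoulli trials and the upper one by a design built from the Frankl-Rödl theorem. The upper bound is an existence result, and our value of $C$ is too large for practical use.

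## 1. Introduction

In a randomized experiment, the assignment mechanism is chosen by the investigator and can therefore justify inference on its own. The usual target is the sample average treatment effect (SATE) of the $n$ participating units,
$$\tau_n=\frac1n\sum_{i=1}^n\big(Y_i(1)-Y_i(0)\big).$$
For outcomes in $[a,b]$, Freidling (2026) proposes finite-sample $1-\alpha$ confidence intervals of the form
$$\left[\hat\tau\pm\left(\sqrt{\frac{\hat V\log(3/\alpha)}{n}}+\frac{K(b-a)\log(3/\alpha)}{n}\right)\right].\tag{1}$$
Here $\hat\tau$ is a Horvitz-Thompson (HT) type estimator and $\hat V$ is a multiple of a variance estimator. That article treats Bernoulli, matched-pair, completely randomized, cluster and stratified experiments. Its arguments rely on independence or exchangeability, and it names other designs, re-randomization in particular, as an open direction.

In this article, we ask which designs admit an interval of the form (1), with any centre, and how small $K$ can be. There is an evident obstacle. If a set of units has a sizeable chance of receiving no treatment, then its treated outcomes may all go unseen. The second term of (1) has to pay for this event, however regular the data look. We call the probability of such an event a *void probability*.

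Our main result is that this is the only obstacle, up to a logarithm. If void probabilities decay like $e^{-t/\kappa}$ in the size $t$ of the set, then (1) is available with $K$ of order $\kappa\log\kappa$. The assignments may be strongly correlated, because we replace inverse-probability weights with weights that depend on the whole assignment vector.

The logarithm cannot be removed. We construct designs with all treatment probabilities equal to $1/2$ under which every valid interval has worst-case expected length of order at least $\sqrt{\kappa\log\kappa/n}$.

### 1.1. Related Work

Empirical Bernstein inequalities are well developed for independent data (Maurer and Pontil, 2009), martingales (Howard et al., 2021) and sampling without replacement (Bardenet and Maillard, 2015). Ming et al. (2026) and Shekhar and Ramdas (2026) give sharper intervals in the first and third of these settings. Sandoval et al. (2026) obtain the optimal dependence on the treatment probability for Bernoulli and complete randomization. Each of these results uses a specific dependence structure.

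The closest statistical work on arbitrary designs is that of Chen, Valiant and Valiant (2020). They introduce linear estimators whose weights depend on the whole sample, and they approximately minimize the worst-case mean squared error in this class. They also ask for interpretable properties of a design that imply or preclude accurate estimation. Brown-Cohen (2021) gives a condition that precludes it. For the population mean, we give a condition that implies exponential concentration, and we find the sharp order of the resulting constant.

In combinatorial language, exponential decay of void probabilities says that the set of unobserved units is *spread* (Talagrand, 2010). Li (2026) shows that a spread set can be covered by two coupled Bernoulli sets, and Fang and Wang (2026) obtain stochastic domination after thinning. These results are the nearest relatives of our Theorem 4.1. They concern containment of random sets, whereas we construct weights and track their concentration as the spread parameter $e^{-1/\kappa}$ approaches one. Our proof does not use them. Its use of posterior distributions and mutual information across scales is inspired by Mossel et al. (2025) and Zadik (2026).

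### 1.2. Organization of the Article

Section 2 defines the two constants and states the main theorem. Section 3 proves the lower bound, and Section 4 constructs the intervals. Section 5 shows that the logarithm is necessary, and Section 6 discusses limitations. The longer proofs are in the appendix.

## 2. Setting

Each unit $i\in[n]:=\{1,\dots,n\}$ has fixed potential outcomes $Y_i(0)$ and $Y_i(1)$, and there is no interference. We observe the assignment $Z\in\{0,1\}^n$ and the outcomes $Y_i(Z_i)$. Two assumptions hold throughout.

**Assumption 1 (Known design).** The distribution $\mathbb P$ of $Z$ is known and does not depend on the potential outcomes.

**Assumption 2 (Boundedness).** All potential outcomes lie in a known interval $[a,b]$ with $a<b$. Its midpoint is denoted by $m$.

A $1-\alpha$ confidence interval must cover $\tau_n$ with probability at least $1-\alpha$ for all such potential outcomes.

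The *Bernstein constant* $K(\mathbb P)$ is the infimum of all $K$ with the following property. For every $\alpha\in(0,1)$, there are statistics $\hat\tau$ and $\hat V\ge0$ such that (1) is a $1-\alpha$ confidence interval and, for all potential outcomes,
$$\mathbb E[\hat V]\le\frac Kn\sum_{i=1}^n\sum_{k\in\{0,1\}}\big(Y_i(k)-m\big)^2.\tag{2}$$
No form is prescribed for the statistics, and they may depend on $\alpha$. We centre at $m$ so that (2) accommodates the HT-based variance estimators of Freidling (2026). Our own estimator satisfies the stronger bound in which each arm is centred at its mean.

For $T\subseteq[n]$ and $k\in\{0,1\}$, the *void probability* and the *void constant* are
$$q_k(T):=\mathbb P(Z_i\ne k\text{ for all }i\in T),\qquad \kappa(\mathbb P):=\max_{k,T}\frac{|T|}{\log(6/q_k(T))}.$$
The ratio is read as zero if $q_k(T)=0$. Thus $\kappa(\mathbb P)$ is the smallest $\kappa$ with $q_k(T)\le6e^{-|T|/\kappa}$ for all $k$ and $T$. A single unit shows that $\kappa(\mathbb P)\ge1/\log12$.

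**Theorem 2.1.** *There are universal constants $c,C>0$ such that the following holds under Assumptions 1 and 2.*

1. *For every $n$ and every design,*
$$\tfrac12\kappa(\mathbb P)\le K(\mathbb P)\le C\kappa(\mathbb P)\log\big(2+\kappa(\mathbb P)\big).$$
2. *There are designs with arbitrarily large $\kappa(\mathbb P)$ for which $K(\mathbb P)\le C\kappa(\mathbb P)$.*
3. *There are designs with arbitrarily large $\kappa(\mathbb P)$ for which $K(\mathbb P)\ge c\kappa(\mathbb P)\log(2+\kappa(\mathbb P))$.*

In particular, a sequence of designs has bounded Bernstein constants if and only if it has bounded void constants. The next three sections prove the theorem.

## 3. Lower Bounds from Unobserved Units

We begin with a design-based version of the argument behind the "rule of three" (Hanley and Lippman-Hand, 1983; see also Bahadur and Savage, 1956).

**Proposition 3.1.** *Let $\mathcal I$ be a $1-\alpha$ confidence interval and suppose that all potential outcomes are equal. Then, for all $k$ and $T$, the length of $\mathcal I$ satisfies*
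$$\mathbb P\big(|\mathcal I|\ge(b-a)|T|/n\big)\ge q_k(T)-2\alpha.$$
*Consequently, $K(\mathbb P)\ge\kappa(\mathbb P)/2$.*

*Proof.* Form two further populations by setting $Y_i(k)$ to $a$, respectively $b$, for all $i\in T$. Their SATEs differ by $(b-a)|T|/n$. If no unit of $T$ enters arm $k$, all three populations produce the same data. On this event, $\mathcal I$ contains both SATEs, except on a set of probability at most $2\alpha$.

Now let all outcomes equal $m$. By (2), $\hat V=0$ almost surely, so (1) has length $2K(b-a)\log(3/\alpha)/n$. Hence $2K\log(3/\alpha)\ge|T|$ whenever $\alpha<q_k(T)/2$. Letting $\alpha$ increase to $q_k(T)/2$ completes the proof. ∎

Consider a Bernoulli trial with treatment probability $\pi\le1/2$ and $n\ge1/\pi$. A set of $\lfloor1/\pi\rfloor$ units has $q_1(T)\ge1/4$, so $\kappa(\mathbb P)\ge1/(2\pi\log24)$. The Maurer-Pontil interval in Freidling (2026, App. B.2) gives $K(\mathbb P)=\mathcal O(1/\pi)$. This proves part 2 of Theorem 2.1.

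**Remark.** The same event limits the concentration of Neyman's variance estimator $\hat V_{\rm ney}$. Take complete randomization with $n=1000$, $n_1=200$ and $[a,b]=[0,1]$. Let $Y_i(1)=1$ for 13 units, and let all other potential outcomes be zero. Then $\mathbb E[\hat V_{\rm ney}]>0.064$, while $\hat V_{\rm ney}=0$ with probability at least $(788/988)^{13}>0.052$. On this event, the second inequality of Theorem 4.3 in Freidling (2026) with $\delta=0.05$ would require $\mathbb E[\hat V_{\rm ney}]<0.055$. Its constant must therefore be enlarged for this design. We do not use that theorem.

## 4. Confidence Intervals for Arbitrary Designs

A bound on void probabilities does not control the HT estimator. To see this, split the units into two halves and select one half with a fair coin. Then treat units independently, with probability $3/4$ in the selected half and $1/4$ in the other. Every unit is treated with probability $1/2$, and $q_k(T)\le(3/4)^{|T|}$.

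Let both potential outcomes equal $b$ in the first half and $a$ in the second, so that $\tau_n=0$. The HT estimator, its centred versions and the Hájek estimator all approach $\pm(b-a)/2$, according to the coin. In this example one can repair the weights by hand. We show that a repair always exists.

### 4.1. Concentration Inequality

The following theorem is our main technical result. The set $A$ plays the role of one arm.

**Theorem 4.1.** *Let $\kappa\ge1$ and let $A$ be a random subset of $[n]$ with $\mathbb P(A\cap T=\emptyset)\le e^{-|T|/\kappa}$ for all $T$. Set $K:=C_0\kappa\log(e\kappa)$, where $C_0\ge1$ is a universal constant. There are weights $w_i=w_i(A)\ge0$, with $w_i=0$ for $i\notin A$, such that*
$$\mathbb E\exp\Big(\sum_{i=1}^n(1-w_i)y_i\Big)\le\exp\big(K\|y\|_2^2\big)\qquad\text{whenever }\|y\|_\infty\le1/K.$$
*In particular, $\mathbb E[w_i]=1$ for all $i$.*

*Proof sketch.* By the minimax theorem, the weights can fail to exist only if a certain random vector $y$ exists. This vector carries little information about $A$ and has a large expected sum, yet its conditional mean is non-positive on $A$.

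Repeated draws of $y$ would reveal a large set of units that nearly avoids $A$. The void bound says that such a set costs information of order $1/\kappa$ per unit. Keeping the error rate below $1/\kappa$ multiplies the required number of draws by $\log\kappa$.

This argument must be run for every magnitude of the conditional means. We link the magnitudes by a resampling chain whose information costs telescope, so that no factor depending on $n$ appears. Appendix A gives the full proof. ∎

### 4.2. Bernstein-Type Intervals

Let $w_{k,i}=w_{k,i}(Z)\ge0$ be weights that vanish unless $Z_i=k$. Define
$$\hat Y(k):=\frac{\sum_iw_{k,i}Y_i(k)}{\sum_iw_{k,i}},\qquad \hat S(k):=\frac1n\sum_iw_{k,i}\big(Y_i(k)-\hat Y(k)\big)^2,$$
with $\hat Y(k):=m$ if all weights vanish. Write $\bar Y(k):=\frac1n\sum_iY_i(k)$.

**Theorem 4.2.** *Suppose that $q_k(T)\le\exp(L-|T|/\kappa_k)$ for all $k$ and $T$, where $L\ge0$ and $\kappa_0,\kappa_1\ge1$. Set $K_k:=2C_0\kappa_k\log(2e\kappa_k)$. There are weights, depending only on the design and the $\kappa_k$, such that*
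$$\mathbb E[\hat S(k)]\le\frac1n\sum_i\big(Y_i(k)-\bar Y(k)\big)^2.$$
*Moreover, for every $\alpha\in(0,1)$ and with $x:=\log(10/\alpha)$, a $1-\alpha$ confidence interval for $\tau_n$ is*
$$\left[\hat Y(1)-\hat Y(0)\pm\sum_{k\in\{0,1\}}\left(4\sqrt{\frac{K_k\hat S(k)\,x}{n}}+\frac{72(b-a)(K_kx+\kappa_kL)}{n}\right)\right].$$

The proof is in Appendix B. For the upper bound in Theorem 2.1, take $L=\log6$ and $\kappa_0=\kappa_1=\max\{1,\kappa(\mathbb P)\}$. Since $x\le3\log(3/\alpha)$, the interval above lies in one of the form (1) with
$$\hat V=96\big(K_0\hat S(0)+K_1\hat S(1)\big)$$
and $K=\mathcal O(K_0)$. Condition (2) follows from the bound on $\mathbb E[\hat S(k)]$.

The theorem covers the standard designs with $L=0$. For Bernoulli, matched-pair, completely randomized and stratified experiments, we may take $\kappa_k=1/\min_i\mathbb P(Z_i=k)$. For completely randomized clusters, we multiply this by the largest cluster size.

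### 4.3. Re-randomized Experiments

Draw balanced complete randomizations until an acceptance criterion is met (Morgan and Rubin, 2012). The criterion may be any fixed event, and we denote its probability by $\rho>0$. Then $q_k(T)\le2^{-|T|}/\rho$, so Theorem 4.2 applies with $L=\log(1/\rho)$. The half-length is at most a universal constant times
$$\sqrt{\frac{(\hat S(0)+\hat S(1))\log(3/\alpha)}{n}}+(b-a)\frac{\log(3/\alpha)+\log(1/\rho)}{n}.$$
Thus the acceptance probability enters only the second term.

This dependence is unavoidable in general. Accept an assignment if the first $t\le n/4$ units enter the same arm. Then $\rho\ge3^{-t}$, and these units have void probability $1/2$. By Proposition 3.1, under constant outcomes every valid interval has length at least $(b-a)\log(1/\rho)/(n\log3)$ with probability at least $1/2-2\alpha$.

## 5. Necessity of the Logarithmic Factor

We use the following case of a theorem of Frankl and Rödl (1987); see also Dodos and Karamanlis (2023, eq. (1.1)). There is a constant $c_1>0$ with this property: if $r$ is divisible by 8, and $\mathcal F,\mathcal U$ are families of subsets of $[r]$ with $|F\cap U|\ne r/8$ for all $F\in\mathcal F$ and $U\in\mathcal U$, then
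$$|\mathcal F|\,|\mathcal U|\le4^re^{-c_1r}.\tag{3}$$

Our design consists of $J$ independent blocks. The $2^r$ units of a block are labelled by the subsets $U\subseteq[r]$. In each block, draw $F$ uniformly among the subsets of $[r]$ with $|F|\ge r/2$, and let
$$\mathcal H_F:=\{U:|U\cap F|=r/8\}.$$
A fair coin decides which arm receives $\mathcal H_F$. The remaining units enter the other arm, so each unit is treated with probability $1/2$.

**Theorem 5.1.** *There are universal constants $c_2,c_3>0$ and $r_0$ such that the following holds for all $J\ge1$ and all $r\ge r_0$ divisible by 8. The design above, on $n=J2^r$ units, satisfies $q_k(T)\le e^{-|T|/\kappa}$ for all $k$ and $T$, with $\kappa=2^r/(c_2r)$. Yet every confidence interval of level at least $1/2$ has expected length at least $c_3(b-a)\sqrt{2^r/n}$ for some potential outcomes.*

*Proof.* **Void probabilities.** By independence, it suffices to consider a non-empty set $T$ within one block. For either arm,
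$$q_k(T)=\tfrac12\mathbb P(T\cap\mathcal H_F=\emptyset)+\tfrac12\mathbb P(T\subseteq\mathcal H_F).$$
The two events are disjoint, so $q_k(T)\le1/2$. This suffices for $|T|<2^r/r$, provided $c_2\le\log2$.

Suppose $|T|\ge2^r/r$. Since $|F|\ge r/2$, Hoeffding's inequality gives $|\mathcal H_F|\le2^re^{-r/32}$. The second event is therefore impossible for large $r$. By (3), at most $4^re^{-c_1r}/|T|$ sets $F$ realize the first event, and $F$ is uniform on at least $2^{r-1}$ sets. Hence $q_k(T)\le re^{-c_1r}\le e^{-c_1r/2}$ for large $r$. As $|T|\le2^r$, we may take $c_2=\min\{\log2,c_1/2\}$.

**Interval length.** We draw the potential outcomes at random, independently of the design. For each block and arm, take an independent standard Gaussian vector $(\gamma,\beta_1,\dots,\beta_r)$ and define
$$f(U):=\gamma+\frac1{\sqrt r}\sum_{j=1}^r\beta_j\big(2\cdot\mathbf 1\{j\in U\}-1\big).\tag{4}$$
The outcome of unit $U$ is $m+(b-a)f_R(U)/(2R)$, where $f_R$ is $f$ clipped to $[-R,R]$. The block average of $f$ is $\gamma$. Therefore
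$$\tau_n=\frac{b-a}{2RJ}(\Gamma+\Xi),$$
where $\Gamma$ is the sum of the treatment intercepts minus the sum of the control intercepts, and $\Xi$ collects the clipping errors.

The variable $\Xi$ is a sum of $2J$ independent symmetric terms. By Jensen's inequality, each has variance at most $\mathbb E(|G|-R)_+^2$, where $G\sim\mathcal N(0,2)$. By Chebyshev's inequality, we can fix a universal $R$ such that $\mathbb P(|\Xi|>\sqrt J/32)\le1/8$.

The function $U\mapsto|U\cap F|-r/8$ vanishes on $\mathcal H_F$. It has the form (4), with coefficient vector
$$d=\Big(\tfrac{|F|}2-\tfrac r8,\ \tfrac{\sqrt r}2\mathbf 1_F\Big).$$
Its intercept is at least $r/8$, and $\|d\|_2\le5r/8$. So the unit vector in direction $d$ has intercept at least $1/5$.

In each block, one arm is observed only on $\mathcal H_F$. The data do not depend on the component of that arm's Gaussian vector along $d$. Condition on the design variables and on all Gaussian components other than these $J$. The data are then fixed, while $\Gamma$ is normal with variance at least $J/25$. Its conditional density is thus at most $2/\sqrt J$.

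Let $\ell$ be the length of the confidence interval multiplied by $2RJ/(b-a)$. Averaging the coverage guarantee over the potential outcomes gives
$$\frac12\le\frac18+\frac2{\sqrt J}\Big(\mathbb E[\ell]+\frac{\sqrt J}{16}\Big).$$
Hence $\mathbb E[\ell]\ge\sqrt J/8$, and the claim holds with $c_3=1/(16R)$. ∎

We can now prove part 3 of Theorem 2.1. If (1) and (2) hold with $K\le n$, the expected length at $\alpha=1/2$ is at most $6(b-a)\sqrt{K/n}$. Theorem 5.1 therefore gives
$$K(\mathbb P)\ge\min\{1,c_3^2/36\}\,2^r.$$
On the other hand, $\kappa(\mathbb P)\le2^r/(c_2r)$, so $\kappa(\mathbb P)\log(2+\kappa(\mathbb P))=\mathcal O(2^r)$. Part 1 shows that $\kappa(\mathbb P)\to\infty$ as $r\to\infty$.

The case $J=1$ also locates a threshold for consistency. If $\kappa(\mathbb P)=o(n/\log n)$, the expected length of our intervals tends to zero at every fixed level, uniformly over the potential outcomes. The condition $\kappa(\mathbb P)=\mathcal O(n/\log n)$ does not guarantee this for any method.

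## 6. Discussion

Void probabilities determine the Bernstein constant of a design up to a factor of order $\log\kappa$, and they cannot determine it more closely. Independence and exchangeability are thus not needed for Bernstein-type intervals to exist.

Our results have three limitations. First, the constant $C_0$ is very large, so the specialized intervals remain preferable for standard designs. Second, the weights solve a convex feasibility problem whose dimension may be exponential in $n$, and we give no efficient algorithm. Third, $K(\mathbb P)$ measures both terms of (1) with one constant. For a particular design, the first term alone may allow a smaller one.

It would be useful to find computable weights with moderate constants, especially for re-randomization. It would also be interesting to know which further property of a design decides whether the logarithm is present.

## Appendix A. Proof of Theorem 4.1

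Let $P$ be the law of $A$ in the theorem, and set $H:=20+2\log\kappa$. We write $\mathrm{KL}$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. We use the Gibbs variational formula
$$\log\mathbb E_Pe^f=\max_Q\big\{\mathbb E_Qf-\mathrm{KL}(Q\|P)\big\}.$$

### A.1. A Resampling Chain

In Sections A.1 and A.2, expectations refer to an arbitrary joint law $Q$ of a pair $(A,y)$, where $y\in[-1,1]^n$ takes finitely many values.

Fix $N\ge1$ and set $W_N:=A$. For $j=N-1,\dots,0$, let $W_j$ be a list of $8^j$ fresh independent draws from the conditional law of $y$ given $W_{j+1}$. Let $W_{-1}$ be constant. Then
$$y\to W_N\to\dots\to W_0\to W_{-1}$$
is a Markov chain of finitely valued variables. The first lemma bounds the information in the chain, and the second shows that it retains the conditional moments of $y$.

**Lemma A.1.** $\displaystyle\sum_{j=0}^{N-1}8^{-j}I(A;W_j)\le\tfrac{16}7I(A;y)$.

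*Proof.* Put $R_j:=I(W_{j+1};W_j)$ and $I_j:=I(W_j;y)$. By data processing, $I(A;W_j)\le R_j$ and $I_j\le I(A;y)$.

Fix $j$. Given $W_{j+1}$, draw $W'$ from the conditional law of $W_{j-1}$, independently of $W_j$. By the chain rule,
$$R_j\le I(W_{j+1};W')+I(W_{j+1};W_j\mid W').$$
The first term equals $I(W_{j+1};W_{j-1})$, which is at most $R_{j-1}$.

Given $(W_{j+1},W')$, the entries of $W_j$ are independent. For each entry $y'$, the triple $(W_{j+1},y',W')$ has the law of $(W_{j+1},y,W_{j-1})$. Subadditivity of entropy therefore bounds the second term by
$$8^jI(W_{j+1};y\mid W_{j-1})=8^j(I_{j+1}-I_{j-1}).$$
Divide by $8^j$ and sum over $j$. Since $R_{-1}=0$ and the differences telescope,
$$\sum_j8^{-j}R_j\le\frac18\sum_j8^{-j}R_j+2I(A;y).$$
Rearranging gives the claim. ∎

Now fix a coordinate $i$ and suppress it in the notation. Define
$$\theta_j=(\mu_j,v_j):=\mathbb E[(y_i,y_i^2)\mid W_j],\qquad\theta=(\mu,v):=\theta_N.$$
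With $|\cdot|$ denoting the maximum norm, set
$$u_j:=72H8^{-j},\qquad M_j:=\max_{j\le l\le N}|\theta_l-\theta|,\qquad X_j:=(M_j-v/2-u_j)_+.$$

**Lemma A.2.** $\displaystyle\sum_{j=0}^{N-1}\mathbb E[X_j]\le\mathbb E[y_i^2]/\kappa$.

*Proof.* Denote the left-hand side by $\xi$, and put $\omega_l:=8^{-l}\,\mathbb E\big[\min\{1,8^lv_{l+1}\}^2\big]$ for $0\le l<N$. We bound $\xi$ in terms of $\sum_l\omega_l$, and then $\sum_l\omega_l$ in terms of $\xi$.

**A tail bound.** Let $\Sigma$ be a sum of independent centred variables, each bounded by 2 in absolute value, with total variance at most $\sigma^2$. Bennett's inequality (Boucheron et al., 2013, Thm. 2.9) gives
$$\mathbb Ee^{\lambda\Sigma}\le\exp\big(\sigma^2(e^{2\lambda}-1-2\lambda)/4\big),\qquad\lambda>0.$$
Let $0<s\le1/2$ and $z\ge2$. Taking $\lambda=s$ shows that $\Sigma>s\sigma^2+z/s$ has probability at most $e^{-z}$. If $0<\sigma^2<1$, taking $e^{2\lambda}=e/\sigma^2$ shows that $\Sigma>2z$ has probability at most $2(\sigma^2/e)^z\le2\sigma^4e^{-z}$. Apply both bounds to $\pm\Sigma$ and integrate over $z$. For $h\ge2$, this yields
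$$\mathbb E\big(|\Sigma|-s\sigma^2-h/s\big)_+\le\frac4se^{-h}\min\{1,\sigma^2\}^2.\tag{5}$$
The case $\sigma^2=0$ is trivial.

**Bounding $\xi$.** Let $\eta_l$ be the average of $(y_i,y_i^2)$ over the entries of $W_l$, and put
$$G_l:=\big(|\eta_l-\theta_{l+1}|-sv_{l+1}-h8^{-l}/s\big)_+.$$
Given $W_{l+1}$, both components of each draw have variance at most $v_{l+1}$. So (5) gives $\mathbb E[G_l]\le8e^{-h}\omega_l/s$. Moreover, $\eta_l-\theta_l=\mathbb E[\eta_l-\theta_{l+1}\mid W_l]$. Jensen's inequality and the triangle inequality give
$$|\theta_l-\theta_{l+1}|\le s(v_l+v_{l+1})+2h8^{-l}/s+G_l',\qquad G_l':=G_l+\mathbb E[G_l\mid W_l].$$

Fix $j$. For $l=j+t$, choose $s=2^{-t}/12$ and $h=2^tH$. Summing over $j\le l<N$ and using $v_l,v_{l+1}\le v+M_j$, we obtain
$$M_j\le\tfrac13(v+M_j)+\tfrac23u_j+\sum_{l\ge j}G_l'.$$
Thus $X_j\le\frac32\sum_{l\ge j}G_l'$, and
$$\mathbb E[X_j]\le288\sum_{t=0}^{N-1-j}2^te^{-2^tH}\omega_{j+t}.$$
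Since $\sum_{t\ge0}2^te^{-2^tH}\le2e^{-H}$, it follows that
$$\xi\le576e^{-H}\sum_l\omega_l.\tag{6}$$

**Bounding the $\omega_l$.** Fix $l$, and write $u=u_l$, $X=X_l$ and $\tilde v=v_{l+1}\mathbf 1\{v_{l+1}\le4u\}$. The bound $|v_{l+1}-v|\le v/2+u+X$ has two consequences:

- If $v_{l+1}>4u$, then $v>u$ or $X>u$.
- If $v_{l+1}\le4u$ and $v>20u$, then $X\ge v/4$.

Since $\mathbb E[v\mid W_{l+1}]=v_{l+1}$, the second consequence gives
$$\mathbb E[\tilde v^2]=\mathbb E[v\tilde v]\le\tfrac12\mathbb E[\tilde v^2]+\tfrac12\mathbb E\big[v^2\mathbf 1\{v\le20u\}\big]+16u\,\mathbb E[X].$$
Together with the first consequence, this yields
$$\omega_l\le8^{-l}\Big(Q(v>u)+\frac{\mathbb E[X]}u\Big)+8^l\Big(\mathbb E\big[v^2\mathbf 1\{v\le20u\}\big]+32u\,\mathbb E[X]\Big).$$
Recall that $8^lu_l=72H$. Summing geometric series, we find
$$\sum_l8^{-l}\mathbf 1\{v>u_l\}\le v,\qquad\sum_l8^lv^2\mathbf 1\{v\le20u_l\}\le1646Hv.$$
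Therefore $\sum_l\omega_l\le2305H(\mathbb E[v]+\xi)$.

Finally, $He^{-H}\le20e^{-20}/\kappa$, so $576\cdot2305\,He^{-H}\le1/(2\kappa)$. By (6), $\xi\le(\mathbb E[v]+\xi)/(2\kappa)$. As $\kappa\ge1$ and $\mathbb E[v]=\mathbb E[y_i^2]$, the lemma follows. ∎

### A.2. The Dual Inequality

**Lemma A.3.** *Suppose that $\mathbb E[y_i\mid A]\le0$ whenever $i\in A$. Put $V:=\mathbb E\|y\|_2^2$ and $D:=\mathrm{KL}(Q_A\|P)$, where $Q_A$ is the law of $A$ under $Q$. Then*
$$\mathbb E\sum_iy_i\le322\,V+42240\,\kappa H\big(D+I(A;y)\big).$$

*Proof.* We restore the index $i$ and define
$$T_j:=\{i:\mu_{j,i}-v_{j,i}>4u_j\},$$
which is a function of $W_j$. Put $g_i:=\mu_i-2v_i$. By the definition of $X_{j,i}$,
$$g_i-2u_j-2X_{j,i}\le\mu_{j,i}-v_{j,i}\le\mu_i+2u_j+2X_{j,i}.$$
Hence $X_{j,i}>u_j$ if $i\in A\cap T_j$, and also if $g_i>8u_j$ but $i\notin T_j$. Markov's inequality and Lemma A.2 give
$$\sum_ju_j\mathbb E|A\cap T_j|\le\frac V\kappa,\qquad\sum_{i,j}u_jQ(g_i>8u_j)\le\sum_ju_j\mathbb E|T_j|+\frac V\kappa.\tag{7}$$

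We now use the void bound. For a fixed set $T$, the number $2^{-|A\cap T|}$ is the chance that a uniformly random subset of $T$ avoids $A$. Therefore
$$\mathbb E_P\,2^{-|A\cap T|}\le\Big(\frac{1+e^{-1/\kappa}}2\Big)^{|T|}\le e^{-|T|/(4\kappa)}.$$
Apply the variational formula to the conditional law of $A$ given $W_j$, and average over $W_j$. This gives
$$\frac{\mathbb E|T_j|}{4\kappa}\le\mathbb E|A\cap T_j|+D+I(A;W_j).$$
Multiply by $u_j$ and sum. By (7) and Lemma A.1,
$$\sum_ju_j\mathbb E|T_j|\le4V+660\,\kappa H\big(D+I(A;y)\big).\tag{8}$$

Since $g_i\le1\le8u_0$, we have
$$g_i\le8u_{N-1}+64\sum_{j=0}^{N-1}u_j\mathbf 1\{g_i>8u_j\}.$$
Take expectations, sum over $i$, and use (7) and (8). As $\sum_i\mathbb E[g_i]=\mathbb E\sum_iy_i-2V$, the claim holds up to the additional term $8nu_{N-1}$. This term vanishes as $N\to\infty$. ∎

### A.3. Existence of the Weights

Put $K':=42240\,\kappa H$. It suffices to prove the theorem with $K=322K'$, because $H\le20\log(e\kappa)$ and the conclusion weakens as $K$ grows.

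Let $\mathcal W$ be the finite-dimensional closed convex cone of admissible weights, defined on the support of $P$. For $y\in[-1/K,1/K]^n$, the function
$$\Phi_y(w):=\mathbb E_P\exp\big(\langle\mathbf 1-w(A),y\rangle-K\|y\|_2^2\big)$$
is convex and continuous. We seek $w\in\mathcal W$ with $\Phi_y(w)\le1$ for all such $y$.

Let $\nu$ be a probability distribution on a finite set $\mathcal Y\subset[-1/K,1/K]^n$. By the variational formula,
$$\log\sum_y\nu(y)\Phi_y(w)=\max_{Q\ll P\otimes\nu}\Big\{\mathbb E_Q\big[\langle\mathbf 1-w(A),y\rangle-K\|y\|_2^2\big]-\mathrm{KL}(Q\|P\otimes\nu)\Big\}.$$
The objective is affine in $w$. It is concave and continuous in $Q$, which ranges over a compact simplex. Sion's (1958) minimax theorem lets us exchange $\inf_w$ and $\max_Q$.

For fixed $Q$, the infimum is $-\infty$ unless $\mathbb E_Q[y_i\mid A]\le0$ whenever $i\in A$. In that case it is attained at $w=0$, and Lemma A.3 applied to $K'y$ gives
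$$\mathbb E_Q\Big[\sum_iy_i-K\|y\|_2^2\Big]\le D+I(A;y)\le\mathrm{KL}(Q\|P\otimes\nu).$$
Thus $\inf_w\sum_y\nu(y)\Phi_y(w)\le1$ for every $\nu$. A second application of the minimax theorem gives $\inf_w\max_{y\in\mathcal Y}\Phi_y(w)\le1$.

Consequently, the closed sets $\{w\in\mathcal W:\Phi_y(w)\le1+\varepsilon\}$, indexed by $y$ and $\varepsilon>0$, have the finite intersection property. The constraints with $\varepsilon=1$ and $y=-e_i/K$, where $e_i$ is the $i$-th unit vector, bound every weight. By compactness, all the sets have a common point, which provides the required weights. Taking $y=\lambda e_i$ and letting $\lambda\to0$ from both sides gives $\mathbb E[w_i]=1$. ∎

## Appendix B. Proof of Theorem 4.2

We first remove the factor $e^L$ by a known greedy decomposition; see Göös et al. (2016) and Kupavskii and Zakharov (2024).

**Lemma B.1.** *Suppose $\mathbb P(A\cap T=\emptyset)\le e^{L-|T|/\kappa}$ for all $T$. There are a partition into events $E_t$, determined by $A$, and sets $B_t\subseteq[n]$ such that*
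$$\mathbb P(A\cap T=\emptyset\mid E_t)\le e^{-|T|/(2\kappa)}\qquad\text{for all }T\subseteq[n]\setminus B_t.$$
*The random set $B$ that equals $B_t$ on $E_t$ satisfies $\mathbb P\big(|B|>2\kappa(L+x)\big)\le e^{-x}$ for all $x>0$.*

*Proof.* Let $\Omega_1$ be the whole sample space. While $\mathbb P(\Omega_t)>0$, choose $B_t$ maximal under inclusion subject to
$$\mathbb P(A\cap B_t=\emptyset\mid\Omega_t)\ge e^{-|B_t|/(2\kappa)}.$$
The empty set satisfies this inequality, so the choice is possible. Put $E_t:=\Omega_t\cap\{A\cap B_t=\emptyset\}$ and $\Omega_{t+1}:=\Omega_t\setminus E_t$. The process stops because $A$ takes finitely many values. Maximality of $B_t$ gives the conditional bound.

Furthermore, $\mathbb P(\Omega_t)e^{-|B_t|/(2\kappa)}\le e^{L-|B_t|/\kappa}$. So $|B_t|>2\kappa(L+x)$ implies $\mathbb P(\Omega_t)<e^{-x}$. All parts with such a large $B_t$ lie in the first such $\Omega_t$, which proves the tail bound. ∎

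*Proof of Theorem 4.2.* Fix an arm $k$, drop its index, and rescale so that $b-a=1$. Apply Lemma B.1 to $A=\{i:Z_i=k\}$. On $E_t$, give weight zero to the units in $B_t$. For the other units, use the weights of Theorem 4.1 for the conditional law, with parameter $2\kappa$. Then $\mathbb E[w_i]\le1$.

Put $d_i:=Y_i-\bar Y$ and $\sigma:=\|d\|_2$. A weighted mean minimizes the weighted sum of squares, so $n\hat S\le\sum_iw_id_i^2$. Hence $\mathbb E[\hat S]\le\sigma^2/n$, which is the first claim.

Let $y\in[-1,1]^n$ and $0<\lambda\le1/K$. Averaging over the parts gives
$$\mathbb E\exp\Big(\lambda\sum_{i\notin B}(1-w_i)y_i\Big)\le\exp\big(K\lambda^2\|y\|_2^2\big).$$
Choose $\lambda=\min\{1/K,\sqrt{x/K}/\|y\|_2\}$. By Markov's inequality, the sum exceeds $2\sqrt{Kx}\,\|y\|_2+Kx$ with probability at most $e^{-x}$.

We use this for the four vectors $d$, $-d$, $\mathbf 1$ and $(d_i^2)_i$, together with the tail bound on $|B|$. Put $\Delta:=2(Kx+\kappa L)$, which is at least $Kx+2\kappa(L+x)$. With probability at least $1-5e^{-x}$, all four vectors satisfy
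$$\sum_{i=1}^n(1-w_i)y_i\le2\sqrt{Kx}\,\|y\|_2+\Delta.\tag{9}$$
We work on this event from now on.

Let $\delta:=|\hat Y-\bar Y|\le1$ and $w_+:=\sum_iw_i$. Since $\sum_id_i=0$, inequality (9) for $\pm d$ gives
$$w_+\delta=\Big|\sum_iw_id_i\Big|\le2\sqrt{Kx}\,\sigma+\Delta.\tag{10}$$
Also, $\sum_iw_id_i^2=n\hat S+w_+\delta^2\le n\hat S+w_+\delta$. The vector $(d_i^2)_i$ has norm at most $\sigma$, so (9) and (10) give
$$\sigma^2\le n\hat S+4\sqrt{Kx}\,\sigma+2\Delta.$$
It follows that $\sigma\le\sqrt{n\hat S}+4\sqrt{Kx}+\sqrt{2\Delta}$. Inserting this into (10) and using $Kx\le\Delta$, we find
$$w_+\delta\le2\sqrt{Kx\,n\hat S}+12\Delta.$$

If $n\ge36\Delta$, then (9) for $y=\mathbf 1$ gives $w_+\ge n/2$, and therefore
$$\delta\le4\sqrt{\frac{K\hat Sx}n}+\frac{36\Delta}n.$$
If $n<36\Delta$, the same bound holds because $\delta\le1$. A union bound over the two arms gives a total failure probability of at most $10e^{-x}=\alpha$. ∎
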